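# Optimal Query Learning of Indefinite Kernel Matrices under a Nuclear-Norm Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many entries of an $n\times n$ similarity matrix must be read to recover it within $\varepsilon n$ in operator norm, when the matrix need not be positive semidefinite. We assume only bounded entries and nuclear norm $O(n)$. For deterministic learners the answer was known to lie between $n/\varepsilon^2$ and $n\log^4(1/\varepsilon)/\varepsilon^4$, and it was open whether adaptive queries help. We show that they do not: the answer is $\Theta(n/\varepsilon^4)$. For randomized learners they do help. Nonadaptive learners need $\Theta(n/\varepsilon^2)$ entries. Adaptive ones need only $O((n/\varepsilon)\log(1/\varepsilon))$, and exactly $\Theta(n/\varepsilon)$ once $n$ exceeds a fixed polynomial in $1/\varepsilon$. The Nyström rate for positive semidefinite kernels therefore extends to indefinite ones. Our algorithm also adapts to the spectrum of its input and performs agnostic active matrix completion without incoherence.

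## I. INTRODUCTION

Kernel PCA, spectral clustering and kernel regression see their data only through a matrix of pairwise similarities. When similarities are costly to evaluate, one would like to read a few of them and infer the rest. For positive semidefinite (PSD) kernels the Nyström method does this with strong guarantees [1]. Many similarities in use are indefinite, for example alignment scores and the outputs of neural cross-encoders [2], [3], and those guarantees do not cover them.

We study a learner that may query entries of an unknown $A\in[-1,1]^{n\times n}$ and must output $\widehat A$ with
$$\|A-\widehat A\|_2\le\varepsilon n. \tag{1}$$
Bhattacharjee et al. [4] showed that control of the nuclear norm can stand in for positive semidefiniteness. If the nuclear norm is $O(n)$, it suffices to read the entries on a fixed expander with $O(n\log^4(1/\varepsilon)/\varepsilon^4)$ edges. They proved a lower bound of $\Omega(n/\varepsilon^4)$ for fixed query sets, but only $\Omega(n/\varepsilon^2)$ for adaptive deterministic learners, and asked whether this gap is real.

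We answer their question and determine the cost of (1) for all four combinations of adaptivity and randomness. The exponent of $1/\varepsilon$ is 4 without randomness, 2 with randomness alone, and 1 with both. The last rate comes from an algorithm that locates the large rows and columns of its current residual by rejection sampling. Its cost depends on the spectrum of $A$, which it does not need to know.

**Notation:** We write $\|A\|_2$, $\|A\|_F$, $\|A\|_*$ and $\|A\|_\infty$ for the operator, Frobenius, nuclear and largest-entry norms. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $A_k$ is a best rank-$k$ approximation. The all-ones matrix is $J$, and $\circ$ is the entrywise product. The relations $\lesssim$ and $\asymp$ hide absolute constants, and $\log$ is the natural logarithm.

## II. QUERY MODEL AND ASSUMPTIONS

A query $(i,j)$ returns $A_{ij}$. A learner is *nonadaptive* if it chooses all its queries before seeing any answer. A randomized learner must succeed with probability at least $2/3$ on each admissible input. The admissible inputs satisfy:

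- **(A1)** $\|A\|_\infty\le1$.
- **(A2)** $\|A\|_*\le\tau n$, where $\tau\ge1$.

Under (A1), a PSD matrix satisfies (A2) with $\tau=1$, and a matrix of rank $r$ satisfies it with $\tau=\sqrt r$. Half the difference of two bounded PSD kernels also has $\tau=1$.

Let $Q_{\rm det}$ and $Q_{\rm rand}$ be the least worst-case numbers of queries with which a deterministic or randomized learner achieves (1) under (A1) and (A2). Let $Q^{\rm na}_{\rm det}$ and $Q^{\rm na}_{\rm rand}$ be their nonadaptive counterparts.

We do not require $A$ to be symmetric. Our lower bounds carry over to symmetric inputs, with $\varepsilon$ changed by a constant factor, by passing from $A$ to $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$.

## III. PERFORMANCE BOUNDS

**Theorem 3.1.** *Let $n\ge2$, $\tau\ge1$, $0<\varepsilon\le1/15$ and $\kappa=\min\{\tau/\varepsilon,1/\varepsilon^2\}$. Then*

*(a) $Q_{\rm det}\asymp Q^{\rm na}_{\rm det}\asymp\min\{n^2,\ n\tau^2/\varepsilon^4\}$. The lower bound holds even for estimating $\|A\|_2$ within $\varepsilon n$.*

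*(b) $Q^{\rm na}_{\rm rand}\asymp\min\{n^2,\ n/\varepsilon^2\}$. The lower bound holds even for rank-one inputs.*

*(c) $\min\{n^2,n\kappa\}\lesssim Q_{\rm rand}\lesssim\min\{n\kappa\log(1/\varepsilon),\ n\kappa+\varepsilon^{-20}\}$.*

In particular, $Q_{\rm rand}\asymp n\kappa$ when $n\ge\varepsilon^{-19}$. For smaller $n$, a gap of at most a factor $\log(1/\varepsilon)$ remains in (c).

Part (c) rests on a bound for each individual matrix. For $\eta>0$, define
$$\Gamma_\eta(A)=\sum_i\log\big(1+\sigma_i^2(A)/\eta^2\big).$$
Since $\log(1+x^2)\le\min\{x,x^2\}$ for $x\ge0$,
$$\Gamma_\eta(A)\le\min\{\|A\|_*/\eta,\ \|A\|_F^2/\eta^2\}. \tag{2}$$

**Theorem 3.2.** *(a) Let $A$ satisfy (A1) and let $0<\delta\le1/2$. The algorithm of Sec. IV is given only $n$ and $\delta$. With probability at least $1-\delta$, the following holds for all $\eta\in(0,n]$. After*
$$O\Big(L\big(n\Gamma_\eta(A)+nL+n^2/\eta^2\big)\Big)\ \text{queries},\qquad L=\log\frac{2n}{\eta\delta}, \tag{3}$$
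*and at all later times, its estimate $B$ satisfies*
$$\|A-B\|_2\le\eta,\qquad \|A-B\|_F^2\le\|A-A_k\|_F^2+2k\eta^2\quad\text{for all }k. \tag{4}$$

*(b) Let $1\le\eta\le n/15$, and let $k$ be an integer with $1\le k\le\min\{n,n^2/(18\eta^2)\}$. A randomized learner with operator-norm error $\eta$ on all matrices satisfying (A1) and $\Gamma_\eta(A)\le9k$ needs $\Omega(nk+n^2/\eta^2)$ queries.*

All proofs are in Sec. V. The first corollary uses the exact error criterion of [4].

**Corollary 3.3.** *Let $n^{-1/4}\le\varepsilon\le1/15$. Suppose the operator-norm error must be at most $\varepsilon\max\{n,\|A\|_*\}$ for every $A$ satisfying (A1). The deterministic query complexity is $\Theta(n/\varepsilon^4)$, with or without adaptivity. The randomized query complexity is $\Omega(n/\varepsilon)$ and $O((n/\varepsilon)\log(1/\varepsilon))$.*

**Corollary 3.4.** *Let $A$ satisfy (A1). Let $k\ge1$, $\beta,\xi\in(0,1]$ and $L=\log(2k/(\xi\delta))$. After $O(L(nkL+nk/\beta+k/\xi))$ queries, with probability at least $1-\delta$,*
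$$\|A-B\|_F^2\le(1+\beta)\|A-A_k\|_F^2+\xi n^2 .$$

### A. Comparison with previous work

The table takes $\tau=1$ and $n\ge\varepsilon^{-19}$.

| Learner | Bounds proved or recorded in [4] | Theorem 3.1 |
|---|---|---|
| Deterministic, nonadaptive | $\Omega(n/\varepsilon^4)$, $O(n\log^4(1/\varepsilon)/\varepsilon^4)$ | $\Theta(n/\varepsilon^4)$ |
| Deterministic, adaptive | $\Omega(n/\varepsilon^2)$, $O(n\log^4(1/\varepsilon)/\varepsilon^4)$ | $\Theta(n/\varepsilon^4)$ |
| Randomized, nonadaptive | $O(n\log n/\varepsilon^2)$ [5] | $\Theta(n/\varepsilon^2)$ |
| Randomized, adaptive | $O(n\log n/\varepsilon^2)$ [5] | $\Theta(n/\varepsilon)$ |

The rate $O((n/\varepsilon)\log(1/\varepsilon))$ was known for PSD inputs [1], [4]. The randomized lower bound $\Omega(n/\varepsilon^2)$ of [4, Thm. 11] does not restrict the nuclear norm, and corresponds to the range $\tau\ge1/\varepsilon$ of part (c).

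Our deterministic lower bound is a short modification of [4, Thm. 6]. Both arguments hide the signal in a few lightly queried rows. We put it on the unread entries, so the rows can be chosen after the learner has finished. The upper bound in part (b) follows directly from [6] and is included for completeness.

Sublinear low-rank approximation is known for PSD matrices [7] and, with additive error, for distance matrices [8]. For general matrices, the adaptive methods of [9], [10] assume incoherence, and the general guarantee of [11] uses known leverage scores. Corollary 3.4 needs only (A1). With $\xi=1/n$ it uses $O(nk\log^2n)$ queries for constant $\beta$ and $\delta$. By Theorem 3.1(b), a nonadaptive learner needs $\Omega(n^2)$ queries for that accuracy, even at rank one.

## IV. ALGORITHM

Call $W$ an *envelope* of a matrix $Z$ if $Z_{ij}^2\le W_{ij}$ for all $i,j$. Its *mass* is $w=\sum_{ij}W_{ij}$. A known envelope lets us sample the columns $z_j$ of $Z$ by squared length without knowing those lengths.

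**Sampler.** The inputs are query access to $Z$, an envelope $W$, and numbers $\eta,L>0$. Perform $N=\lceil Lw/\eta^2\rceil$ independent trials. In each trial, draw $(i,j)$ with probability $W_{ij}/w$, read $Z_{ij}$, and accept with probability $Z_{ij}^2/W_{ij}$. On acceptance, read all of $z_j$. Return
$$M=\frac wN\sum_{\text{accepted trials}}\frac{z_jz_j^\top}{\|z_j\|_2^2}.$$

Set $\theta=1/200$, $B_0=0$, $\eta_t=2^{-t}n$ and $L_t=C_0(t+1+\log(1/\delta))$, where $C_0$ is a large absolute constant. **Phase** $t=0,1,\dots$ runs the sampler with $\eta=\eta_t$ and $L=L_t$, as follows.

1. Let $R=A-B_t$. Each entry of $R$ costs one query, and $W=2(J+B_t\circ B_t)$ is an envelope of $R$.
2. Run the sampler on $R^\top$ with envelope $W^\top$. Let the columns of $V$ be the orthonormal eigenvectors of its output with eigenvalue above $2\theta\eta^2$.
3. Run the sampler on $Z=\begin{pmatrix}R\\ \eta V^\top\end{pmatrix}$ with envelope $\begin{pmatrix}W\\ \eta^2(V\circ V)^\top\end{pmatrix}$. Let $\eta P$ be the upper right block of its output, which estimates $\eta RV$.
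4. Obtain $B_{t+1}$ from $B_t+PV^\top$ by replacing each singular value $\sigma$ with $\max\{\sigma-\eta/3,0\}$.

The current estimate is the last completed $B_t$. A rejected trial costs one query and an accepted one costs about $n$. Step 4 keeps $\|R\|_F$ small, which keeps acceptances rare.

Sampling by squared length is due to [12], and applying it to residuals to [13]. Rejection sampling from implicit vectors is standard in quantum-inspired algorithms [14]. Repeated error reduction by spectral truncation is common in matrix completion, for example in [15].

**Remark 4.1.** Until accuracy $\eta$ is reached, the matrices $B_t$, $M$ and $PV^\top$ have rank $O(L(1+\Gamma_\eta(A)))$, with $L$ as in (3), and can be stored in factored form. To sample $(i,j)$ in proportion to $(B_t)_{ij}^2$, draw $i$ by squared row length and then descend a binary tree of partial Gram matrices of the right factor. The arithmetic cost is therefore $(n+n^2/\eta^2)\,{\rm poly}(\Gamma_\eta(A),L,\log n)$.

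## V. PROOFS OF THEOREMS 3.1 AND 3.2

We first prove lemmas for the deterministic upper bound, then for the algorithm, and then for the randomized lower bounds.

Let $\|Z\|_{\max}$ be the infimum of $\max_i\|u_i\|\cdot\max_j\|v_j\|$ over all representations $Z_{ij}=\langle u_i,v_j\rangle$ in a real Hilbert space. Taking tensor products shows that $\|Z\circ Z'\|_{\max}\le\|Z\|_{\max}\|Z'\|_{\max}$. The next lemma is the classical Schur multiplier bound. For expander sampling it appears in this form in [16, Sec. VI], following [17].

**Lemma 5.1.** *For all $Z$ and $E$ of the same size, $\|Z\circ E\|_2\le\|Z\|_{\max}\|E\|_2$.*

*Proof.* Write $Z=\sum_lu^l(v^l)^\top$, where $u^l$ and $v^l$ list the $l$-th coordinates of the $u_i$ and $v_j$. By Cauchy–Schwarz,
$$x^\top(Z\circ E)y=\sum_l(x\circ u^l)^\top E(y\circ v^l)\le\|E\|_2\Big(\sum_ix_i^2\|u_i\|^2\Big)^{1/2}\Big(\sum_jy_j^2\|v_j\|^2\Big)^{1/2}.\qquad\blacksquare$$

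Assumption (A2) does not bound $\|A\|_{\max}$. We therefore split $A$ with a smooth cutoff whose own max-norm is controlled.

**Lemma 5.2.** *Let $S$ have nonnegative entries and satisfy $\|S-J\|_2\le\rho n$, where $0<\rho\le1$. Under (A1) and (A2),*
$$\|A\circ S-A\|_2\le4\sqrt{\rho\tau}\,n .$$

*Proof.* The SVD gives $A_{ij}=\langle u_i,v_j\rangle$ with $\sum_i\|u_i\|^2=\sum_j\|v_j\|^2=\|A\|_*$. Put $a_i=\max\{1,\|u_i\|\}$ and $b_j=\max\{1,\|v_j\|\}$, so that $\|a\|_2^2,\|b\|_2^2\le2\tau n$. For $\lambda>0$, define
$$z_{ij}=\frac{a_ib_j}{\lambda},\qquad K_{ij}=\frac1{1+z_{ij}^2},\qquad F_{ij}=\frac{z_{ij}}{1+z_{ij}^2}.$$
With $p=a_i$ and $q=\lambda/b_j$,
$$F_{ij}=\frac{pq}{p^2+q^2}=\int_0^\infty\big(pe^{-sp^2}\big)\big(qe^{-sq^2}\big)\,ds .$$
Each factor has squared $L^2$ norm $1/2$, so $\|F\|_{\max}\le1/2$. Also,
$$K_{ij}=\frac{\lambda F_{ij}}{a_ib_j},\qquad (A\circ K)_{ij}=\lambda F_{ij}\Big\langle\frac{u_i}{a_i},\frac{v_j}{b_j}\Big\rangle .$$
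Hence $K$ and $A\circ K$ both have max-norm at most $\lambda/2$.

Let $E=S-J$ and $\bar K=J-K$. Recall that $|X_{ij}|\le Y_{ij}$ for all $i,j$ implies $\|X\|_2\le\|Y\|_2$. Since $0\le\bar K_{ij}\le z_{ij}/2$, we have $\|\bar K\|_2\le\tau n/\lambda$. Now decompose
$$A\circ E=(A\circ K)\circ E-A\circ\bar K+A\circ\bar K\circ S .$$
By Lemma 5.1, the first term has norm at most $\lambda\rho n/2$. By (A1), the second has norm at most $\tau n/\lambda$. Since $S\ge0$, the third has norm at most
$$\|\bar K\circ S\|_2=\|\bar K+E-K\circ E\|_2\le\tau n/\lambda+\rho n+\lambda\rho n/2 .$$
The sum is $(\lambda\rho+2\tau/\lambda+\rho)n$. Choose $\lambda=\sqrt{2\tau/\rho}$ and use $\rho\le\sqrt{\rho\tau}$. $\blacksquare$

To analyze the sampler we use the following Bernstein inequality.

**Lemma 5.3** ([18, Thm. 7.7.1]). *Let $Y_l$ be finitely many independent, centered, symmetric random matrices with $\|Y_l\|_2\le b$ and $\sum_l\mathbb EY_l^2\preceq\Sigma$. Put $v=\|\Sigma\|_2$. For $s\ge\sqrt v+b/3$,*
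$$\mathbb P\Big(\lambda_{\max}\Big(\sum_lY_l\Big)\ge s\Big)\le\frac{4\,{\rm tr}\,\Sigma}{v}\exp\Big(\frac{-s^2/2}{v+bs/3}\Big).$$

Call a run of the sampler *accurate* if $\|M-ZZ^\top\|_2\le\theta\eta^2$.

**Lemma 5.4.** *Suppose $\|Z\|_2^2\le2\eta^2$ and $L\ge8/\theta^2$. Except with probability $8(1+w/\eta^2)e^{-\theta^2L/5}+e^{-L}$, the run is accurate and accepts at most $2L\|Z\|_F^2/\eta^2+L+2$ trials.*

*Proof.* A trial accepts column $j$ with probability $\|z_j\|_2^2/w$. Let $X_l$ be the contribution of trial $l$ to $M$, and put $b=\eta^2/L\ge w/N$. Then
$$0\preceq X_l\preceq bI,\qquad\sum_l\mathbb EX_l=ZZ^\top,\qquad\sum_l\mathbb EX_l^2\preceq bZZ^\top .$$
Obtain $\Sigma$ from $bZZ^\top$ by raising one top eigenvalue to $v=2b\eta^2$. Since $\|Z\|_F^2\le w$, we have ${\rm tr}\,\Sigma/v\le1+w/\eta^2$. Apply Lemma 5.3 to $\pm(X_l-\mathbb EX_l)$ with $s=\theta\eta^2$, which is allowed because $L\ge8/\theta^2$. This gives the first term of the failure probability.

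The number $H$ of acceptances is binomial with mean $\mu\le L\|Z\|_F^2/\eta^2+1$. Markov's inequality applied to $e^H$ gives $\mathbb P(H\ge2\mu+L)\le e^{(e-1)\mu-2\mu-L}\le e^{-L}$. $\blacksquare$

A second sampler removes the factor $L$ from the number of full columns, at an additive cost.

**Lemma 5.5.** *Suppose $\|Z\|_2^2\le2\eta^2$, $w\ge\eta^2$ and $0<p<1$. There is a sampler that, with probability at least $1-p$, is accurate and reads $O(1+\|Z\|_F^2/\eta^2)$ full columns and $O((w/\eta^2)^8p^{-4})$ other entries.*

*Proof.* Let $w_j$ be the column sums of $W$. Draw $N$ independent indices with probabilities $w_j/w$, and let $Y$ have the corresponding columns $z_j\sqrt{w/(Nw_j)}$. No entry has been read yet. Rescaling $W$ in the same way gives an envelope of $Y$ of mass $w$. Each column of $Y$ has squared length at most $w/N$, and $\mathbb EYY^\top=ZZ^\top$. Hence
$$\mathbb E\|YY^\top-ZZ^\top\|_F^2\le w^2/N,\qquad{\rm Var}(\|Y\|_F^2)\le w^2/N. \tag{5}$$
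Take $N=\lceil12w^2/(p\theta^2\eta^4)\rceil$. With probability at least $1-2p/3$,
$$\|YY^\top-ZZ^\top\|_2\le\theta\eta^2/2,\qquad\|Y\|_F^2\le\|Z\|_F^2+\eta^2 .$$

Repeat this construction on $Y^\top$ with $N'=\lceil3N^2w^2/(p\eta^4)\rceil$ indices, and read the resulting $NN'=O((w/\eta^2)^8p^{-4})$ entries. By (5), with probability at least $1-p/3$ we obtain a PSD matrix $\tilde G$ with $\|\tilde G-Y^\top Y\|_2\le\eta^2/N$. The $N\times N$ positive definite matrix $G=\tilde G+(\eta^2/N)I$ then satisfies
$$Y^\top Y\preceq G,\qquad\|G\|_2\le5\eta^2,\qquad{\rm tr}\,G\le\|Z\|_F^2+3\eta^2 .$$

We use the following theorem of [19]. If $\|F\|_2\le1$, $\|F\|_F^2\le k$, $k\ge1$ and $0<\gamma<1$, one can compute a diagonal $D\succeq0$ with $O(k/\gamma^2)$ nonzero entries and $\|F^\top(D-I)F\|_2\le\gamma$. Apply it with $F=G^{1/2}/(\sqrt5\eta)$ and $\gamma=\theta/10$. Since $\|YG^{-1/2}\|_2\le1$,
$$\|Y(D-I)Y^\top\|_2\le\|G^{1/2}(D-I)G^{1/2}\|_2\le\theta\eta^2/2 .$$
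Read the columns in the support of $D$ and return $M=YDY^\top$. $\blacksquare$

The next lemma turns operator-norm accuracy into Frobenius accuracy. It is a version of the oracle inequality of [20].

**Lemma 5.6.** *Suppose $\|Y-A\|_2\le\zeta$. Obtain $B$ from $Y$ by replacing each singular value $\sigma$ with $\max\{\sigma-2\zeta,0\}$. Then $\|A-B\|_2\le3\zeta$, $\sigma_i(B)\le\max\{\sigma_i(A)-\zeta,0\}$ for all $i$, and*
$$\|A-B\|_F^2\le\|A-A_k\|_F^2+18k\zeta^2\quad\text{for all }k\ge0 .$$

*Proof.* The first two claims follow from the triangle inequality and Weyl's inequality. For the third, write $Y-B=2\zeta D$. Then $\|D\|_2\le1$ and $\langle D,B\rangle=\|B\|_*$.

Let $\Delta=A_k-B$, and let $\Pi$ and $\Pi'$ project onto the column and row spaces of $A_k$. Put $\Delta_2=(I-\Pi)\Delta(I-\Pi')$ and $\Delta_1=\Delta-\Delta_2$. The matrix $\Delta_1$ has rank at most $2k$ and is orthogonal to $\Delta_2$, so $\|\Delta_1\|_*\le\sqrt{2k}\|\Delta\|_F$. Moreover $\|A_k-\Delta_2\|_*=\|A_k\|_*+\|\Delta_2\|_*$, which gives
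$$\langle D,\Delta\rangle\le\|A_k\|_*-\|B\|_*\le\|\Delta_1\|_*-\|\Delta_2\|_* .$$
Therefore
$$\langle A-B,\Delta\rangle\le2\zeta\langle D,\Delta\rangle+\zeta\|\Delta\|_*\le3\zeta\sqrt{2k}\,\|\Delta\|_F .$$
Finally, $\|A-B\|_F^2-\|A-A_k\|_F^2=2\langle A-B,\Delta\rangle-\|\Delta\|_F^2\le18k\zeta^2$. $\blacksquare$

Put $m_t=\sum_i\min\{1,\sigma_i^2(A)/\eta_t^2\}$.

**Lemma 5.7.** *Assume (A1). If all sampler runs before phase $t$ were accurate, then*
$$\|A-B_t\|_2\le\eta_t,\quad\|B_t\|_F\le n,\quad\|A-B_t\|_F^2\le\|A-A_k\|_F^2+2k\eta_t^2\ \text{ for all }k. \tag{6}$$
*Any run in phase $t$ that is preceded only by accurate runs has an input satisfying*
$$\|Z\|_2^2\le2\eta_t^2,\qquad\|Z\|_F^2\le402\,\eta_t^2m_t,\qquad\eta_t^2\le w\le204n^2. \tag{7}$$

*Proof.* For $t=0$, (6) follows from $\|A\|_2\le n$. Assume (6) for some $t$ and write $\eta=\eta_t$. Taking $k=0$ gives $\|R\|_F^2\le n^2$. Taking $k=|\{i:\sigma_i(A)>\eta\}|$ gives $\|R\|_F^2\le2\eta^2m_t$. The mass of $W$ lies between $2n^2$ and $4n^2$. Thus the first run satisfies (7).

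Suppose the first run is accurate. Every column $x$ of $V$ then has $\|Rx\|_2^2\ge\theta\eta^2$, so $\eta^2\|V\|_F^2\le200\|R\|_F^2$. This proves (7) for the second run. Every unit vector $x$ orthogonal to $V$ has $\|Rx\|_2^2\le3\theta\eta^2$.

If the second run is also accurate, then $\|P-RV\|_2\le\theta\eta$, and
$$\|A-(B_t+PV^\top)\|_2\le\|R(I-VV^\top)\|_2+\|RV-P\|_2\le(\sqrt{3\theta}+\theta)\eta\le\eta/6 .$$
Lemma 5.6 with $\zeta=\eta/6$ gives (6) for $t+1$. $\blacksquare$

Our last lemma supplies the hard instances for randomized learners.

**Lemma 5.8.** *Let $T_1,\dots,T_k$ be disjoint sets of $s\ge9\varepsilon^2n$ columns each, and let $X\in\{\pm1\}^{n\times k}$ be uniform. Put $a=3\varepsilon\sqrt{n/s}$. Set $A_{ij}=aX_{il}$ for $j\in T_l$, and $A_{ij}=0$ elsewhere. Then $A$ satisfies (A1), $\|A\|_F^2=9k\varepsilon^2n^2$ and $\|A\|_*\le3k\varepsilon n$. For any learner, the probability that it achieves (1) while its queries reveal at most $nk/2$ entries of $X$ is at most $1/2$.*

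*Proof.* The norm claims follow from $a\le1$ and ${\rm rank}(A)\le k$. Let the columns of $U$ be the normalized indicators of the $T_l$, so that $AU=a\sqrt sX$. Put $\widehat X=\widehat AU/(a\sqrt s)$. If (1) holds, then
$$\|\widehat X-X\|_F^2\le\frac{k\varepsilon^2n^2}{a^2s}=\frac{nk}9 ,$$
so rounding $\widehat X$ to signs makes at most $nk/9$ errors.

Given the learner's coins and the answers it received, the unrevealed signs are independent and uniform. If there are at least $nk/2$ of them, then by symmetry at least $nk/4$ are guessed wrongly with probability at least $1/2$. $\blacksquare$

*Proof of Theorem 3.2:* (a) By Lemma 5.4 and (7), a run in phase $t$ that is preceded only by successful runs fails with probability at most
$$8(1+204\cdot4^t)e^{-\theta^2L_t/5}+e^{-L_t}\le2^{-t-2}\delta ,$$
provided $C_0$ is large enough. So with probability at least $1-\delta$ no run fails. On this event (6) holds for all $t$, and phase $t$ uses $O(L_t(4^t+n+nm_t))$ queries.

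Fix $\eta$ and let $t_*=\lceil\log_2(n/\eta)\rceil$. Every $B_t$ with $t\ge t_*$ satisfies (4). We have $\eta_{t_*-1-j}>2^j\eta$ for $0\le j<t_*$, and $\sum_{j\ge0}\min\{1,4^{-j}x\}\le5\log(1+x)$ for $x\ge0$. Hence
$$\sum_{t<t_*}m_t\le5\Gamma_\eta(A). \tag{8}$$
Also $\sum_{t<t_*}4^t\le2n^2/\eta^2$, and both $t_*$ and $L_{t_*}$ are $O(L)$. Summing over the phases $t<t_*$ gives (3).

(b) Apply Lemma 5.8 with $\varepsilon=\eta/n$ and $s=\lfloor n/k\rfloor\ge n/(2k)\ge9\varepsilon^2n$. By (2), these inputs have $\Gamma_\eta\le9k$. Each query reveals at most one sign, so more than $nk/2$ queries are needed.

Next let $b=\lfloor3\eta\rfloor>2\eta$, and fix $m=\lfloor n/b\rfloor^2\ge n^2/(36\eta^2)$ disjoint $b\times b$ blocks. Let $A$ be the indicator of a uniformly chosen block. Then $\|A\|_2=b$ and $\Gamma_\eta(A)\le9$. Run a $q$-query learner with the same coins on $0$ and on $A$. It can succeed on both only if its run on $0$ touches the chosen block, which has probability at most $q/m$. It succeeds on both with probability at least $1/3$, so $q\ge m/3$. $\blacksquare$

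*Proof of Theorem 3.1:* Reading the whole matrix always suffices, which accounts for the upper bounds $n^2$.

*(a) Upper bound.* For every $d\ge3$ there is a $d$-regular bipartite multigraph on $n+n$ vertices whose biadjacency matrix $G$ has $\sigma_2(G)\le2\sqrt{d-1}$ [21]. Take $d=\lceil1024\tau^2/\varepsilon^4\rceil$ and $S=(n/d)G$. Lemma 5.2 applies with $\rho=\varepsilon^2/(16\tau)$. Thus $\widehat A=A\circ S$ achieves (1) from at most $nd$ fixed entries.

*(a) Lower bound.* Put $d=\min\{n/2,\ \tau^2/(10^4\varepsilon^4)\}$. Suppose a deterministic learner makes at most $nd/2$ queries on the zero matrix. At least $n/2$ rows then receive at most $d$ queries each. Choose $s=\lceil25\varepsilon^2n\rceil\le n/2$ of these rows. Let $A$ equal $1$ on their unread entries and $0$ everywhere else. The learner makes the same queries and gives the same output on $A$ as on $0$. Testing against constant vectors gives
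$$\|A\|_2\ge\frac{s(n-d)}{\sqrt{sn}}\ge\frac{\sqrt{sn}}2>2\varepsilon n .$$
So the learner fails on one of the two inputs, even if it only estimates the norm.

It remains to check (A2). If $s=1$, then $\|A\|_*\le\sqrt n$. Otherwise $s\le50\varepsilon^2n$. The matrix $A$ is an $s\times n$ block of ones minus $s$ rows of length at most $\sqrt d$, so
$$\|A\|_*\le\sqrt{sn}+s\sqrt d\le n/2+\tau n/2\le\tau n .$$

*(b) Upper bound.* We use the following case of the main theorem of [6]. Take a random graph on $N$ vertices with independent edges, whose largest edge probability is $d_0/N$. With probability at least $1-N^{-2}$, deleting the edges at any set of at most $10N/d_0$ vertices leaves an adjacency matrix within $O(\sqrt{d_0}+\sqrt{d'})$, in operator norm, of the original expected adjacency matrix. Here $d'$ is the maximum remaining degree.

Let $d=C/\varepsilon^2$ for a large constant $C$, and let $p=d/(2n)$. We may assume $p\le1$. Query each entry independently with probability $p$, and make a queried pair $(i,j)$ an edge with probability $(2+A_{ij})/3$. This gives a bipartite graph with $N=2n$ and $d/3\le d_0\le d$.

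By Chebyshev's inequality, each vertex has degree above $2d$ with probability at most $1/d$. With probability at least $9/10$ there are at most $10N/d$ such vertices. Delete their edges and let $G'$ be the remaining biadjacency matrix. Then $\widehat A=3G'/p-2J$ has error $O(n/\sqrt d)\le\varepsilon n$. Abort if more than $10pn^2$ entries were selected. The total failure probability is at most $1/10+1/10+1/16<1/3$.

*(b) Lower bound.* Use Lemma 5.8 with $k=1$, $s=\lceil9\varepsilon^2n\rceil$ and a uniformly random set $T_1$. These inputs have rank one and satisfy (A2). A nonadaptive learner with $q\le n^2/(20s)$ queries reveals at most $qs/n\le n/20$ signs in expectation. It therefore reveals more than $n/2$ signs with probability at most $1/10$, and succeeds with probability at most $1/10+1/2<2/3$. The claim follows from $s\le\max\{1,18\varepsilon^2n\}$.

*(c) Lower bound.* Use Lemma 5.8 with $k=\lfloor\min\{n,\ \tau/(3\varepsilon),\ 1/(18\varepsilon^2)\}\rfloor\ge1$ and $s=\lfloor n/k\rfloor$. These inputs satisfy (A2), and more than $nk/2$ queries are needed.

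*(c) Upper bounds.* If $\varepsilon<1/n$, then $n\kappa\ge n^2$ and we read everything. Otherwise take $\eta=\varepsilon n$ and $\delta=1/3$ in Theorem 3.2(a), and stop the algorithm when its budget is spent. Here $\Gamma_\eta(A)\le\kappa$ by (2), $L\lesssim\log(1/\varepsilon)\le\kappa$, and $n^2/\eta^2\le n\kappa$. So $O(n\kappa\log(1/\varepsilon))$ queries suffice.

For the other bound, run the phases $t<t_*=\lceil\log_2(1/\varepsilon)\rceil$ with the sampler of Lemma 5.5 and $p=2^{-t}/12$. The total failure probability is at most $1/3$. Lemma 5.7 still applies, since it uses only accuracy. By (7), phase $t$ costs $O(n(1+m_t)+2^{20t})$ queries. By (8), these costs sum to $O(n\kappa+\varepsilon^{-20})$. $\blacksquare$

*Proof of Corollary 3.3:* The lower bounds are those of Theorem 3.1 with $\tau=1$. For the deterministic upper bound, use the expander with $\rho=\varepsilon^2/16$. Lemma 5.2 with $\tau=\max\{1,\|A\|_*/n\}$ bounds the error by $\varepsilon\sqrt\tau\,n\le\varepsilon\tau n$.

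For the randomized upper bound, let $\eta=\varepsilon\max\{n,\|A\|_*\}$. If $\eta\ge n$, every estimate satisfying (6) suffices. Otherwise apply Theorem 3.2(a), noting that $\Gamma_\eta(A)\le1/\varepsilon$ and $n/\eta\le1/\varepsilon$. $\blacksquare$

*Proof of Corollary 3.4:* Apply Theorem 3.2(a) with
$$\eta^2=\frac{\beta\|A-A_k\|_F^2+\xi n^2}{2k}\le n^2 .$$
Then $n^2/\eta^2\le2k/\xi$. Treating the first $k$ singular values separately gives $\Gamma_\eta(A)\le k\log(1+2k/\xi)+2k/\beta$. Substituting into (3) and (4) gives the claim. $\blacksquare$
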